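\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{Aone}{Assumption A1}
\newtheorem*{Atwo}{Assumption A2}
\newtheorem*{Athree}{Assumption A3}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Implicit iteration by spectral splitting]
{Order optimality of implicit iteration in Hilbert scales by spectral splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ill-posed problems, Hilbert scales, implicit iteration, discrepancy principle, approximate source conditions}
\subjclass[2020]{47A52, 65J20}

\begin{abstract}
Jin and Tautenhahn obtained order optimal error bounds for implicit iteration in Hilbert scales by means of operator monotone functions and interpolation in variable Hilbert scales. We give a short proof that uses neither tool and treats high and low order regularization together. It requires a two-sided link condition, smoothness of the solution in the scale, and the monotonicity of one scalar function, all of which follow from their hypotheses. One estimate covers the \emph{a priori} parameter choice, the discrepancy principle with constants larger than one, and its stopping rule version with a bounded last step. We also reprove their two bounds for nonnegative low order regularization under a one-sided link condition, with the same constants and convexity assumptions.
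\end{abstract}
\maketitle

\section{Introduction}

Let $X$ and $Y$ be Hilbert spaces and let $A\in\mathcal L(X,Y)$ be injective with non-closed range. The task is to approximate the solution $x^\dagger$ of $Ax=y$ from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Let $B$ be an unbounded, self-adjoint, strictly positive operator in $X$, and let $s\in\mathbb R$. Starting from $x_0^\delta=x_0$, \emph{implicit iteration in Hilbert scales} computes
\begin{equation}\label{iter}
x_k^\delta=x_{k-1}^\delta+(A^*A+\alpha_kB^{2s})^{-1}A^*(y^\delta-Ax_{k-1}^\delta),
\qquad k=1,\dots,n,
\end{equation}
with numbers $\alpha_k>0$. We write
\[
\sigma_n=\sum_{k=1}^n\frac1{\alpha_k},\qquad d_n=\|y^\delta-Ax_n^\delta\|
\]
for the regularization parameter and the discrepancy.

The case $n=1$ goes back to Natterer \cite{Na}, and the case $s=0$ was analyzed by Hanke and Groetsch \cite{HG}. For regularization under general link conditions between $A$ and $G=B^{-1}$, see \cite{BHTY,He,MT,NPT}. Jin and Tautenhahn \cite{JT} assume $\|Ax\|\sim\|\varrho(G)x\|$ with an index function $\varrho$, and $x^\dagger-x_0\in\mathcal R(G^p)$. Their main result is the order optimal bound
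\begin{equation}\label{main}
\|x_n^\delta-x^\dagger\|\le c_1\bigl[\psi_p^{-1}(c_2\delta)\bigr]^p,
\qquad \psi_p(t)=t^p\varrho(t),
\end{equation}
which they establish, under further operator monotonicity and convexity hypotheses, for
\begin{enumerate}
\item[(i)] an \emph{a priori} choice of $\sigma_n$ \cite[Theorem 3.6]{JT},
\item[(ii)] the discrepancy principle $C_1\delta\le d_n\le C_2\delta$ with $C_1>1$ \cite[Theorem 4.5]{JT},
\item[(iii)] stopping at the first $n$ with $d_n\le C\delta$, where $C>1$ and $1/\alpha_n\le c\,\sigma_{n-1}$ \cite[Theorem 4.6]{JT}.
\end{enumerate}
Their proof transfers the link condition to other powers of $G$ by operator monotonicity. It then bounds the error in a weak and in a strong norm, separately for $s\ge p$ and $s\le p$, and finally interpolates.

We prove \eqref{main} in all three cases, replacing the operator monotonicity and convexity hypotheses by the weaker requirement that $t^{2s-p}\varrho(t)$ be nondecreasing. The argument has no case distinction and allows negative $s$. The iterate has the form $x_n^\delta=x_0+G^{2s}A^*w_n$, where $w_n$ is a weighted sum of the residuals. Cutting the spectrum of $G$ at one point gives a bound for $\|w_n\|$. This single bound controls both the discrepancy and the high frequency part of the iterate. The low frequency part of the error is controlled by the link condition itself.

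Several ingredients are known. Truncating the spectrum of $G$ to obtain an approximate source condition is an idea used for ordinary Tikhonov regularization by Hofmann and Yamamoto \cite{HY}; see also \cite{HDK}, and \cite{HW} for variational source conditions. Comparison with a smoothed solution is a standard device for oversmoothing penalties \cite{HM}. Rastogi and Math\'e \cite{RM} use approximate source conditions in Hilbert scales, together with the Heinz inequality and a separate treatment of the oversmoothing case. Closest in spirit is the work of Miller \cite{Mi}, who obtains H\"older rates for variational regularization from approximation rates in the image space and real interpolation. The element $w_n$ is the familiar multiplier of the augmented Lagrangian method. Our contribution is to combine these ideas in Proposition \ref{key}.

Section 2 contains the assumptions and this proposition. Sections 3 and 4 deduce \eqref{main} for the \emph{a priori} and the \emph{a posteriori} rules, which completes the proof of the main result. Section 5 is a supplement on the two remaining theorems of \cite{JT}, in which $0\le s\le p$ and only half of the link condition is available.

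\section{Preliminaries}

Replacing $x_k^\delta,x^\dagger,y,y^\delta$ by $x_k^\delta-x_0$, $x^\dagger-x_0$, $y-Ax_0$, $y^\delta-Ax_0$ changes neither errors nor discrepancies. We therefore take $x_0=0$ from now on.

\subsection{Smoothness assumptions}
Put $a=\|G\|$. Let $\varrho$ be an index function on $(0,a]$, that is, a continuous, strictly increasing function with $\varrho(0+)=0$. For real $r$ put $\psi_r(t)=t^r\varrho(t)$. Whenever $\psi_p^{-1}$ occurs in a hypothesis, its argument is understood to lie in $(0,\psi_p(a)]$.

\begin{Aone}
With constants $M\ge m>0$, every $x\in X$ satisfies
\[
\text{(i)}\ \ m\|\varrho(G)x\|\le\|Ax\|,\qquad
\text{(ii)}\ \ \|Ax\|\le M\|\varrho(G)x\|.
\]
\end{Aone}
\begin{Atwo}
With constants $p,E>0$, we have $x^\dagger=G^pv$ and $\|v\|\le E$.
\end{Atwo}
\begin{Athree}
The function $\psi_{2s-p}$ is nondecreasing on $(0,a]$.
\end{Athree}

For $\varrho(t)=t^b$, Assumption A3 is Natterer's condition $p\le 2s+b$. In general it implies that $\psi_{2s}(t)=t^p\psi_{2s-p}(t)$ and $\psi_s^2=\varrho\,\psi_{2s}$ are increasing, and hence bounded.

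\begin{remark}\label{compare}
Let $h(t)=[\psi_s^{-1}(\sqrt t)]^{p-s}$. Theorems 3.6, 4.5 and 4.6 of \cite{JT} assume A1, A2, the convexity of $\psi_p^2(t^{1/(2p)})$, and one of the following:
\begin{enumerate}
\item[(a)] $s\ge p$ and $1/h^2$ is operator monotone;
\item[(b)] $s\le p$, $h^2$ is operator monotone and $h(t)/\sqrt t$ is decreasing.
\end{enumerate}
In case (a), A3 holds because $2s-p>0$. In case (b), the substitution $t=\psi_s^2(\lambda)$ turns $h(t)/\sqrt t$ into $1/\psi_{2s-p}(\lambda)$, so A3 holds again. Thus it suffices to prove \eqref{main} under A1--A3. Note that A3 admits every index function as soon as $2s\ge p$.
\end{remark}

\begin{remark}
The term \emph{order optimal} refers to the following known benchmark; see \cite{NPT} and \cite[(2.11)]{JT}. If A1(ii) holds and $\delta/(ME)$ lies in the spectrum of $\psi_p(G)$, then every method has worst case error at least $E[\psi_p^{-1}(\delta/(ME))]^p$ over the solutions satisfying A2. Since $\psi_p(t)/t^p$ increases, $[\psi_p^{-1}(ct)]^p\le\max\{1,c\}[\psi_p^{-1}(t)]^p$. So any bound of the form \eqref{main} matches the benchmark up to a constant factor.
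\end{remark}

The operator $\varrho(G)$ is injective with dense range. Under A1, the map $\varrho(G)x\mapsto Ax$ therefore extends to an operator $S\in\mathcal L(X,Y)$ with
\begin{equation}\label{S}
A=S\varrho(G),\qquad m\|x\|\le\|Sx\|\le M\|x\|\quad(x\in X).
\end{equation}
This is the usual Douglas factorization \cite{Do}. The adjoint $S^*$ has the right inverse $S(S^*S)^{-1}$, whose norm is at most $1/m$.

\subsection{Properties of the regularization method}
Put
\[
L=G^{2s}A^*,\qquad K=AL.
\]
For $s\ge0$, these operators are bounded and $K$ is self-adjoint and nonnegative. Under A1 and A3 the same holds for every $s$, since $L=\psi_{2s}(G)S^*$ and $K=S\psi_s^2(G)S^*$. The next proposition is standard; compare \cite{HG,JT}.

\begin{proposition}\label{rep}
Let $s\ge0$, or let A1 and A3 hold. For $\lambda\ge0$ put
\[
r_n(\lambda)=\prod_{k=1}^n\frac{\alpha_k}{\lambda+\alpha_k},\qquad
g_n(\lambda)=\sum_{k=1}^n\frac{r_k(\lambda)}{\alpha_k}.
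\]
Then
\begin{gather}
y^\delta-Ax_n^\delta=r_n(K)y^\delta,\qquad
x_n^\delta=Lw_n\quad\text{with}\quad w_n=g_n(K)y^\delta,\label{repr}\\
0\le\sigma_nr_n(\lambda)\le g_n(\lambda)\le\sigma_n,\qquad
\lambda g_n(\lambda)=1-r_n(\lambda)\le1.\label{filter}
\end{gather}
\end{proposition}

\begin{proof}
The operator $A^*A+\alpha B^{2s}$ is injective, and $(A^*A+\alpha B^{2s})L=A^*(K+\alpha I)$. Hence \eqref{iter} reads
\[
x_k^\delta-x_{k-1}^\delta=L(K+\alpha_kI)^{-1}(y^\delta-Ax_{k-1}^\delta).
\]
Applying $A$ gives the first formula in \eqref{repr} by induction. It follows that $x_k^\delta-x_{k-1}^\delta=\alpha_k^{-1}Lr_k(K)y^\delta$, and summation gives the second. For \eqref{filter}, use $0<r_n\le r_k\le1$ and $\lambda r_k/\alpha_k=r_{k-1}-r_k$, where $r_0=1$.
\end{proof}

\subsection{Exploiting a spectral splitting}
We abbreviate $\kappa=M/m$. The following estimate holds for every choice of the $\alpha_k$ and for every cutting point $\tau$.

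\begin{proposition}\label{key}
Let A1--A3 hold. For $\tau\in(0,a]$ put
\[
\eta=ME\psi_p(\tau),\qquad \beta=mM\psi_s^2(\tau).
\]
Then, for all $n\ge1$,
\begin{align}
d_n&\le\delta+\eta+\frac{\eta}{\beta\sigma_n},\label{disc}\\
\|x_n^\delta-x^\dagger\|&\le\kappa E\tau^p
\left(2+\frac{\delta+d_n+\beta\sigma_n(\delta+\eta)}{\eta}\right).\label{err}
\end{align}
\end{proposition}

\begin{proof}
Let $P$ be the spectral projection of $G$ for $(0,\tau]$, and let $Q=I-P$.

We first split the data. Let $\chi=1/\psi_{2s-p}$ on $(\tau,a]$ and $\chi=0$ on $(0,\tau]$, and put $\zeta=S(S^*S)^{-1}\chi(G)v$. By \eqref{S} and A3,
\[
L\zeta=\psi_{2s}(G)\chi(G)v=Qx^\dagger,\qquad
\|\zeta\|\le\frac{E}{m\psi_{2s-p}(\tau)}=\frac\eta\beta .
\]
Moreover, $\|APx^\dagger\|\le M\|\psi_p(G)Pv\|\le\eta$. Therefore $y^\delta=K\zeta+\xi$, where $\xi=y^\delta-y+APx^\dagger$ has norm at most $\delta+\eta$. Now \eqref{repr} and \eqref{filter} give
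\begin{equation}\label{w}
\sigma_nd_n\le\|w_n\|=\|g_n(K)K\zeta+g_n(K)\xi\|\le\frac\eta\beta+\sigma_n(\delta+\eta),
\end{equation}
which proves \eqref{disc}.

Next we split the error $e=x_n^\delta-x^\dagger$. Since $\varrho$ and $\psi_{2s}$ increase,
\begin{align*}
\|Qe\|&\le\frac{\|\varrho(G)e\|}{\varrho(\tau)}\le\frac{\|Ae\|}{m\varrho(\tau)}
\le\frac{\delta+d_n}{m\varrho(\tau)},\\
\|Pe\|&\le\|Px^\dagger\|+\|P\psi_{2s}(G)S^*w_n\|
\le E\tau^p+M\psi_{2s}(\tau)\|w_n\|
=E\tau^p+\frac{\beta\|w_n\|}{m\varrho(\tau)}.
\end{align*}
Add these two bounds and insert \eqref{w}. As $1/(m\varrho(\tau))=\kappa E\tau^p/\eta$ and $\kappa\ge1$, this yields \eqref{err}.
\end{proof}

\section{A priori parameter choice}

The \emph{a priori} rule of \cite{JT} is
\begin{equation}\label{apriori}
\sigma_n^{-1}=\frac{\delta^2}{E^2}\,\tau^{2(s-p)}
\qquad\text{with}\qquad \tau=\psi_p^{-1}\Bigl(\frac{\delta}{mE}\Bigr).
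\end{equation}
Since $\delta=mE\psi_p(\tau)$, it amounts to $\sigma_n^{-1}=m^2\psi_s^2(\tau)$.

\begin{theorem}\label{tapriori}
Let A1--A3 hold and let $\sigma_n$ satisfy \eqref{apriori}. Then
\[
\|x_n^\delta-x^\dagger\|\le(\kappa+1)(\kappa+3)\,E
\Bigl[\psi_p^{-1}\Bigl(\frac{\delta}{mE}\Bigr)\Bigr]^p .
\]
\end{theorem}

\begin{proof}
For the $\tau$ in \eqref{apriori} we have $\eta=\kappa\delta$ and $\beta\sigma_n=\kappa$. Thus \eqref{disc} gives $d_n\le(\kappa+2)\delta$, and \eqref{err} gives the assertion.
\end{proof}

\section{Discrepancy principle}

We consider two \emph{a posteriori} rules. The first selects $\sigma_n$, with $n\ge1$, so that
\begin{equation}\label{dp}
C_1\delta\le d_n\le C_2\delta .
\end{equation}
The second stops the iteration as soon as the discrepancy reaches $C\delta$ and, as in \cite{JT}, restricts the last step:
\begin{equation}\label{stop}
d_n\le C\delta<d_k\quad(0\le k<n),\qquad 1/\alpha_n\le c\,\sigma_{n-1}.
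\end{equation}
The last inequality forces $n\ge2$.

\begin{theorem}\label{tdp}
Let A1--A3 hold. Assume either \eqref{dp} with $1<C_1\le C_2$, and put $\gamma=1$; or \eqref{stop} with $C>1$, and put $C_1=C_2=C$ and $\gamma=1+c$. Then
\[
\|x_n^\delta-x^\dagger\|\le\kappa E
\left(2+\gamma+\frac{2(1+C_2+\gamma)}{C_1-1}\right)
\Bigl[\psi_p^{-1}\Bigl(\frac{(C_1-1)\delta}{2ME}\Bigr)\Bigr]^p .
\]
\end{theorem}

\begin{proof}
Let $k=n$ for the first rule and $k=n-1$ for the second. In both cases
\[
d_k\ge C_1\delta,\qquad d_n\le C_2\delta,\qquad\sigma_n\le\gamma\sigma_k .
\]
Since $C_1\delta\le d_k\le\|y^\delta\|\le\delta+ME\psi_p(a)$, there is a $\tau\in(0,a]$ for which $\eta=(C_1-1)\delta/2$. Then $d_k\ge\delta+2\eta$, so \eqref{disc} at the index $k$ gives $\beta\sigma_k\le1$. Hence $\beta\sigma_n\le\gamma$, and \eqref{err} gives the assertion.
\end{proof}

By Remark \ref{compare}, Theorems \ref{tapriori} and \ref{tdp} contain Theorems 3.6, 4.5 and 4.6 of \cite{JT}. Those statements leave $c_1$ and $c_2$ unspecified, and we have not tried to minimize them.

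\section{The low order case under a one-sided link condition}

In this section $0\le s\le p$, and A1(ii) is not assumed. We recover Theorems 3.9 and 4.8 of \cite{JT} with their explicit constants. Here we stay closer to that paper: the energy estimate \eqref{energy} and the Cauchy--Schwarz step \eqref{cs} are short forms of arguments in its Propositions 4.7 and 2.8. Operator monotonicity is again not needed.

Put $T=AG^s$, so that $K=TT^*$. For $q>0$ let $F_q(t)=\psi_s^2(t^{1/(2q)})$. A convexity hypothesis on $F_q$ is to be ignored when $q=0$. Part (ii) of the next proposition is a form of Hegland's interpolation inequality \cite{He}.

\begin{proposition}\label{interp}
Let A1(i) hold, and let $q\ge0$, $\tau\in(0,a]$, $\mu=m\psi_s(\tau)$ and $x\in X$.
\begin{enumerate}
\item[(i)] If $\psi_{s-q}$ is nondecreasing, then
$\|G^qx\|^2\le\tau^{2q}(\|x\|^2+\|Tx\|^2/\mu^2)$.
\item[(ii)] If $F_q$ is convex, then
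$\|G^qx\|\le\tau^q\max\{\|x\|,\|Tx\|/\mu\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $m\|\psi_s(G)x\|\le\|Tx\|$. So (i) follows from the spectral theorem and $(t/\tau)^{2q}\le1+\psi_s^2(t)/\psi_s^2(\tau)$. Part (ii) is trivial if $q=0$ or $\tau=a$. Otherwise $F_q$ has a supporting line at $t_0=\tau^{2q}$. Because $F_q(0+)=0$, its slope is $F_q(t_0)/(\theta t_0)$ for some $\theta\in(0,1]$. This means that
\[
(t/\tau)^{2q}\le1-\theta+\theta\,\psi_s^2(t)/\psi_s^2(\tau)\qquad(0<t\le a),
\]
and the spectral theorem gives (ii).
\end{proof}

Under A2 we use the notation
\[
u=G^{p-s}v,\qquad \varepsilon=T^*w_n-u,\qquad z=r_n(T^*T)u,\qquad R=(z,u)^{1/2}.
\]
Then $y=Tu$, $x_n^\delta-x^\dagger=G^s\varepsilon$ and $u-z=T^*g_n(K)y$. From \eqref{filter} we get $(1+\sigma_n\lambda)r_n\le r_n+\lambda g_n=1$, and hence
\begin{equation}\label{cs}
\|z\|^2+\sigma_n\|Tz\|^2\le R^2=(G^{p-s}z,v)\le E\|G^{p-s}z\| .
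\end{equation}

\begin{theorem}\label{low1}
Let $0\le s\le p$, let A1(i), A2 and A3 hold, and let $F_s$ be convex. If $\sigma_n$ satisfies \eqref{apriori}, then
\[
\|x_n^\delta-x^\dagger\|\le2E\Bigl[\psi_p^{-1}\Bigl(\frac\delta{mE}\Bigr)\Bigr]^p .
\]
\end{theorem}

\begin{proof}
Take $\tau$ from \eqref{apriori} and put $D=E\tau^{p-s}$. Then $\sigma_n=\mu^{-2}$ and $D=\delta/\mu$. Proposition \ref{interp}(i) with $q=p-s$ and \eqref{cs} give $R^2\le DR$. So $\|z\|$ and $\|Tz\|/\mu$ are at most $D$. The same two bounds hold for $\varepsilon+z=T^*g_n(K)(y^\delta-y)$, because $\lambda g_n^2\le\sigma_n$ and $\lambda g_n\le1$. Thus $\|\varepsilon\|$ and $\|T\varepsilon\|/\mu$ are at most $2D$. Proposition \ref{interp}(ii) with $q=s$ gives $\|G^s\varepsilon\|\le2E\tau^p$.
\end{proof}

\begin{theorem}\label{low2}
Let $0\le s\le p$, let A1(i) and A2 hold, and let $F_s$ and $F_{p-s}$ be convex. If \eqref{dp} holds with $1\le C_1\le C_2$, and $(C_2+1)\delta\le mE\psi_p(a)$ so that the right side below is defined, then
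\[
\|x_n^\delta-x^\dagger\|\le E\Bigl[\psi_p^{-1}\Bigl(\frac{(C_2+1)\delta}{mE}\Bigr)\Bigr]^p .
\]
\end{theorem}

\begin{proof}
Write $g=g_n(K)$ and $r=r_n(K)$. Using $Kg=I-r$, $\|u\|^2=R^2+(gy,y)$, \eqref{filter} and $d_n\ge\delta$, we find
\begin{equation}\label{energy}
\begin{aligned}
\|\varepsilon\|^2&=(Kgy^\delta,gy^\delta)-2\operatorname{Re}(gy^\delta,y)+\|u\|^2\\
&=R^2+(g(y^\delta-y),y^\delta-y)-(gry^\delta,y^\delta)\\
&\le R^2+\sigma_n(\delta^2-d_n^2)\le R^2 .
\end{aligned}
\end{equation}
Choose $\tau$ with $mE\psi_p(\tau)=(C_2+1)\delta$, and put $D=E\tau^{p-s}$. Both $Tz=ry$ and $T\varepsilon=Ax_n^\delta-y$ have norm at most $d_n+\delta\le\mu D$. Proposition \ref{interp}(ii) with $q=p-s$ and \eqref{cs} give $R^2\le D\max\{R,D\}$, so $R\le D$. By \eqref{energy}, $\|\varepsilon\|\le D$. Proposition \ref{interp}(ii) with $q=s$ now gives $\|G^s\varepsilon\|\le E\tau^p$.
\end{proof}

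\end{document}
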